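\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtagform{brackets}{[}{]}
\usetagform{brackets}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\xp}{\xi_{\mathrm{pop}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\osc}{osc}

\title{\bf When is population heritability the heritability of infinitely many generations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual heritability compares an individual with a hypothetical twin whose genotype is drawn again. Family studies concern its one-generation version, and its population version has been interpreted as the heritability of infinitely many generations. We relate these quantities for traits with arbitrary dominance, epistasis and gene-environment interaction, assuming outbred pedigrees and no indirect genetic effects. For an infinite population in which mates are matched on an additive score plus Gaussian noise, we find the finite-locus equilibrium in closed form and prove global convergence. Our main result is a phase transition at this equilibrium. It assumes many unlinked loci, regularity of effect sizes and allele frequencies, and an independent environment. If the genetic correlation $r$ between mates is below $\sqrt2-1$, infinite-generation and population heritability are exactly equal for every trait. Above $\sqrt2-1$ this fails: for the trait on which mates assort, their ratio tends to $(1-r^2)/(2r)$. We also treat fixed pedigrees with arbitrary founders and Poisson crossovers. There, the heritability of any number of generations is at most $4/(4-\pi)$ times that of one generation, and the constant is sharp.
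\end{abstract}

\section{Introduction}

The most credible evidence that genes cause variation in a trait comes from families, because meiosis randomizes the genotype of a child given those of the parents. This experiment lasts for one generation, whereas heritability is meant to describe a population. \citet{lei} made the distinction precise by defining heritability through the change in a phenotype when the genotype is drawn again and the environment is held fixed; see also \citet{gao}. A new draw from the same parents gives \emph{one-generation heritability}. A new draw from the population gives \emph{population heritability}. Since parental genotypes are themselves inherited, they suggest reading the latter as an \emph{infinite-generation heritability}.

This leaves two questions. The first is whether the reading is correct. We can draw the new genotype given the grandparents, then given the great-grandparents, and so on. Does the limit recover population heritability, or is some genetic variation already decided at every depth of the pedigree?

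The second is how much larger than one-generation heritability these quantities can be. Twin and sibling studies multiply within-family variance by two. Under random mating and linkage equilibrium, this factor is exact for additive traits and is an upper bound for all traits \citep{kempthorne,cockerham}. Under assortative mating with genetic correlation $r$ between mates, the factor for additive traits is $2/(1-r)$ \citep{fisher,wright}. The subsequent theory, from \citet{crow} and \citet{nagylaki} to the multivariate treatment of \citet{hlynsson}, mainly concerns second moments. \citet{etheridge} study the genotype distribution in a limit of weak assortment. Counterfactual heritability allows any genetic architecture, so we need the full joint distribution of the genotypes in a pedigree.

In this article, we answer the first question in a model of assortative mating, and the second both in that model and in fixed pedigrees. Pedigrees are outbred and indirect genetic effects are excluded throughout. In the mating model, an infinite population is matched on an additive score plus Gaussian noise, and the environment is independent of the genotypes. We solve this model for any finite number of loci (Theorem \ref{thm:eq}) and show that Fisher's formula becomes an inequality for all traits (Proposition \ref{prop:fisher}). Our main result, Theorem \ref{thm:main}, concerns many unlinked loci with regular effect sizes and allele frequencies. It shows that the infinite-generation reading is exactly right for every trait when $r<\sqrt2-1$, and that it fails by an explicit amount when $r>\sqrt2-1$. For fixed pedigrees with arbitrary founders and Poisson crossovers, Theorem \ref{thm:pi} shows that the sharp replacement for the factor two is $4/(4-\pi)\approx4.66$.

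\section{Heritability of many generations}

\subsection{Definition of $t$-generation heritability}

A genotype $g=(h,h')$ consists of a maternal and a paternal haplotype at $d$ loci, each with finitely many alleles. The potential outcomes are $Y(g)=f(g,E)$, where $E$ is the environment. We observe $Y=Y(G)$ and assume $0<\Var(Y)<\infty$. By a \emph{trait} we mean any such pair $(f,E)$.

A meiosis is described by an inheritance vector $\omega\in\{\pm1\}^d$, which records the haplotype copied at each locus. We use the Poisson crossover model of \citet{haldane}. Along a chromosome, $\omega$ is a stationary Markov process that changes sign at rate one per Morgan. Different chromosomes are independent, and loci have distinct map positions. The loci are \emph{unlinked} if the $\omega_j$ are independent.

The individual has $2^t$ distinct ancestors in generation $t$, counted backwards. Let $X_t$ collect their genotypes, so that $X_0=G$, and let $\cX_t=(X_t,X_{t+1},\dots)$. Suppose $G$ and $E$ are independent given $\cX_t$, and let $G'$ be a conditionally independent copy of $G$. The definition of \citet{lei}, with $\cX_t$ as the background factor, gives
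\begin{equation}\label{eq:xit}
\xi_t=\frac{\Var\{Y(G)-Y(G')\}}{2\Var(Y)}=\frac{\E\Var\{f(G,E)\mid\cX_t,E\}}{\Var(Y)}.
\end{equation}
Thus $\xi_1$ is their one-generation heritability $\xi_{\text{fraternal}}$. The sequence $\xi_t$ is nondecreasing, and we call its limit $\xi_\infty$ the infinite-generation heritability. If $E$ is independent of all genotypes in the pedigree, their population heritability $\xi_{\text{unrelated}}$ is
\[
\xp=\frac{\E\Var\{f(G,E)\mid E\}}{\Var(Y)},
\]
and the law of total variance gives
\begin{equation}\label{eq:gap}
\xp-\xi_t=\frac{\E\Var[\E\{f(G,E)\mid\cX_t,E\}\mid E]}{\Var(Y)}\ge0 .
\end{equation}

\subsection{An exact equilibrium under assortative mating}

Consider an infinite population with discrete generations and alleles coded as $\pm1$. Every individual has a mating index
\begin{equation}\label{eq:model}
W=z(G)+\varepsilon,\qquad z(g)=\sum_{j=1}^d a_j(h_j+h_j'),\qquad \varepsilon\sim N(0,1),\tag{A1}
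\end{equation}
where $a_j\ge0$, and $\varepsilon$ is independent of the individual's genotype and ancestry. Mates are drawn independently from the individuals with the same index, and all couples are equally fertile. The noise includes both the non-genetic part of the assorting phenotype and errors of matching. Its unit variance fixes the scale of $z$.

\begin{theorem}\label{thm:eq}
Under \eqref{eq:model}, for any genetic map and any initial genotype distribution with allele frequencies $p_j\in(0,1)$, the genotype distribution converges to the stationary distribution
\begin{equation}\label{eq:mu}
\mu(g)\propto\exp\Big\{\sum_j\theta_j(h_j+h_j')+\tfrac12z(g)^2\Big\},
\end{equation}
where $\theta$ is the unique vector that reproduces the $p_j$. Under $\mu$, the law $\mu_w$ of $G$ given $W=w$ makes the $2d$ alleles independent, with means $\tanh(\theta_j+a_jw)$.
\end{theorem}

The equilibrium is therefore a Curie--Weiss model and does not depend on linkage. The proof extends the entropy argument for random mating \citep[see][]{caputo}. All proofs are in the Appendix.

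\subsection{A phase transition}

We say that the population is \emph{at equilibrium} if every generation has distribution $\mu$. Put $\delta=\max_ja_j$ and $\beta=2\sum_ja_j^2$. Consider a sequence of models with $d\to\infty$ and unlinked loci such that, for constants $B$, $p_0>0$ and $\beta_0<1$,
\begin{equation}\label{eq:poly}
\begin{gathered}
\delta\to0,\qquad \delta\sum_ja_j\le B,\qquad p_0\le p_j\le1-p_0,\qquad\beta\le\beta_0,\\
8\sum_ja_j^2p_j(1-p_j)\to r>0 .
\end{gathered}\tag{A2}
\end{equation}
Lemma \ref{lem:prelim} shows that $r$ is the limiting correlation between the values of $z$ in two mates. The basic example is $p_j=1/2$ and $a_j=\sqrt{r/(2d)}$, which is allowed for every $r\in(0,1)$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:poly}, with unlinked loci and the population at equilibrium. Let $E$ be independent of all genotypes in the pedigree.
\begin{enumerate}
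\item[(i)] If $r<\sqrt2-1$, there is $d_0$ such that $\xi_\infty=\xp$ for every $d\ge d_0$ and every trait.
\item[(ii)] For the trait $Y(g)=z(g)+E$,
\begin{equation}\label{eq:limit}
\lim_{d\to\infty}\frac{\xi_\infty}{\xp}=\min\Big\{1,\frac{1-r^2}{2r}\Big\},
\end{equation}
which is less than one exactly when $r>\sqrt2-1$. Moreover, with $q=(1+r)^2/2$, for every fixed $t$,
\begin{equation}\label{eq:finite}
\lim_{d\to\infty}\frac{\xi_t}{\xp}=1-\Big(q^{-t}+r\sum_{s=1}^tq^{-s}\Big)^{-1}.
\end{equation}
\end{enumerate}
\end{theorem}

The threshold comes from a simple count. The genetic value of an ancestor in generation $t$ has correlation about $\lambda^t$ with that of the individual, where $\lambda=(1+r)/2$, and there are $2^t$ such ancestors. Their combined signal survives if $q=2\lambda^2>1$. This is the bound of \citet{kesten} for reconstruction on trees; see \citet{mosselperes}.

The count does not prove part (i). With a large state space, nonlinear functions of remote ancestors can retain information below this bound \citep{mossel,sly}, and our state space has $4^d$ elements. Part (i) rules this out for each large finite $d$: no function of the complete genotypes of the ancestors in generation $t$ retains any information about $G$ as $t\to\infty$. Table \ref{tab} shows the size of the effect for the assorting trait.

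\begin{table}[t]
\centering
\caption{Limits of $\xi_t/\xp$ for $Y(g)=z(g)+E$ in Theorem \ref{thm:main}.}\label{tab}
\begin{tabular}{lcccc}
\toprule
& $t=1$ & $t=2$ & $t=5$ & $t=\infty$\\
\midrule
$r=0.2$ & 0.40 & 0.61 & 0.88 & 1\\
$r=0.4$ & 0.30 & 0.46 & 0.69 & 1\\
$r=0.5$ & 0.25 & 0.39 & 0.57 & 0.75\\
$r=0.6$ & 0.20 & 0.31 & 0.45 & 0.53\\
$r=0.7$ & 0.15 & 0.23 & 0.33 & 0.36\\
\bottomrule
\end{tabular}
\end{table}

\section{Connection with one-generation heritability}

\subsection{Comparison with Fisher's formula}

Let $G_M$ and $G_P$ be the genotypes of the two parents. For a trait with $\xp>0$, define the genetic correlation between mates as
\[
r_Y=\frac{\E\Cov\{f(G_M,E),f(G_P,E)\mid E\}}{\E\Var\{f(G,E)\mid E\}}.
\]
The next result holds for any number of loci and any genetic map.

\begin{proposition}\label{prop:fisher}
Assume \eqref{eq:model}, with the population at equilibrium and $E$ independent of all genotypes in the pedigree. Then every trait with $\xp>0$ satisfies
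\[
(1-r_Y)\,\xp\le2\xi_1,
\]
with equality if $f(\cdot,E)$ is additive in the alleles. If $\beta<1$, then $r_Y\le\beta$, so that $\xi_1\le\xp\le2\xi_1/(1-\beta)$.
\end{proposition}

Thus, in this model, dominance and epistasis can only make Fisher's correction too large.

\subsection{Comparison in a pedigree with arbitrary founders}

We now drop the mating model and fix the pedigree, as in a breeding design. Assume that
\begin{equation}\label{eq:ped}
\begin{gathered}
\text{the meioses of the last $t$ generations are independent of each other}\\
\text{and of $(\cX_t,E)$, and follow Haldane's model with a common map.}
\end{gathered}\tag{A3}
\end{equation}
Nothing is assumed about the founders $X_t$. They may be related, admixed or in linkage disequilibrium, and they may be confounded with $E$ in any way.

\begin{theorem}\label{thm:pi}
Under \eqref{eq:ped}, for every trait, genetic map and $t\ge1$,
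\[
\xi_1\le\xi_t\le\frac{4}{4-\pi}\,\xi_1 .
\]
The constant can be replaced by $3$ if there is no epistasis, that is, if $f(g,E)=\sum_jf_j(h_j,h_j',E)$. It can be replaced by $2$ if the loci are unlinked. None of the three constants can be reduced, even for $t=2$.
\end{theorem}

At linkage equilibrium, epistasis can only lower the factor two. With arbitrary founders, linkage raises the worst case to three and epistasis raises it further. Yet the ratio stays bounded, however many loci and generations are involved.

\begin{example}
In the twin model of \citet[Example 3.2]{lei}, which has no gene-environment interaction, Falconer's formula gives $h^2_{\mathrm{twin}}=2\xi_1$. If \eqref{eq:ped} also holds, then
\[
0.5\,h^2_{\mathrm{twin}}\le\xi_t\le2.33\,h^2_{\mathrm{twin}},
\]
whatever the genetic architecture and the founders.
\end{example}

\section{Discussion}

One-generation, infinite-generation and population heritability are three different estimands. In the setting of Theorem \ref{thm:main}, the last two coincide under moderate assortment. Under strong assortment, a fixed share of the genetic variance of the assorting trait is predictable from arbitrarily remote ancestors. Published estimates of $r$ for social traits fall on both sides of $\sqrt2-1\approx0.414$: \citet{torvik} report $0.37$ for educational attainment, and \citet{clark} infers $0.57$ for social status. Both estimates rest on models of their own.

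The counterfactual in \eqref{eq:xit} should be read with care. Under \eqref{eq:model}, $G'$ is drawn from the individuals who have the same ancestral genotypes, and this distribution reflects the choice of mates in the intervening generations. Under \eqref{eq:ped}, the marriages are fixed and only the meioses are repeated.

Our results compare estimands, and they do not remove the partial identification of $\xi_1$ described by \citet{lei}. Real pedigrees eventually contain repeated ancestors, so \eqref{eq:finite} at moderate $t$ is the formula closest to practice. We have not treated indirect genetic effects. We also do not know whether Theorem \ref{thm:main}(i) holds for linked loci or at $r=\sqrt2-1$.

\appendix
\section{Proofs}
\numberwithin{equation}{section}

\subsection{The equilibrium}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
The distributions \eqref{eq:mu} form a minimal exponential family with full support, so $\theta$ exists and is unique. Under $\mu$, the joint density of $(G,W)$ is proportional to
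\begin{equation}\label{eq:joint}
\exp\Big\{\sum_j\theta_j(h_j+h'_j)+wz(g)-w^2/2\Big\}.
\end{equation}
Hence $\mu_w=m_w\otimes m_w$, where $m_w$ is the product law on haplotypes with the stated means. A parent drawn from $\mu_w$ has gametes with law $m_w$, so $\mu$ is stationary.

Let $\nu$ be any genotype distribution with allele frequencies $p_j$, and let $\nu'$ be that of the next generation. It has the same allele frequencies. Write $\nu_W$ for the law of $W$ and $\nu_w$ for the law of $G$ given $W=w$. Let $\gamma_w^\omega$ be the law under $\nu_w$ of the gamete selected by $\omega$, and put $\gamma_w=\E_\omega\gamma_w^\omega$. The gametes selected by $\omega$ and $-\omega$ are a rearrangement of the genotype, and this rearrangement preserves $\mu_w$. With $D$ denoting relative entropy, convexity and superadditivity give
\begin{equation}\label{eq:ent}
2D(\gamma_w\|m_w)\le\E_\omega\{D(\gamma_w^\omega\|m_w)+D(\gamma_w^{-\omega}\|m_w)\}\le D(\nu_w\|\mu_w).
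\end{equation}
The children of couples with index $w$ have law $\gamma_w\otimes\gamma_w$. By the chain rule and data processing,
\begin{align*}
D(\nu\|\mu)&=D(\nu_W\|\mu_W)+\int D(\nu_w\|\mu_w)\,d\nu_W\\
&\ge D(\nu_W\|\mu_W)+\int D(\gamma_w\otimes\gamma_w\|\mu_w)\,d\nu_W\ \ge\ D(\nu'\|\mu).
\end{align*}

Suppose equality holds. Then \eqref{eq:ent} is an equality for some $w$. So $\gamma_w^\omega=\gamma_w$ for every $\omega$, and the gametes selected by $\omega$ and $-\omega$ are independent. Taking $\omega\equiv1$ gives $\nu_w=\gamma_w\otimes\gamma_w$. Taking general $\omega$ then shows that $\gamma_w$ factorizes over every split of the loci into two sets. It is therefore a product law, and its factors are nondegenerate because $0<p_j<1$. Since $\nu(g)\propto\nu_w(g)\exp\{z(g)^2/2-wz(g)\}$, the distribution $\nu$ has the form \eqref{eq:mu}, and so $\nu=\mu$.

The maps $\nu\mapsto\nu'$ and $\nu\mapsto D(\nu\|\mu)$ are continuous on a compact simplex. Every limit point of the iterates thus attains equality and equals $\mu$.
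\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fisher}]
Fix $E$ and write $\varphi=f(\cdot,E)$. Let $W$ be the index shared by the parents. Given $W=w$, the four parental haplotypes are independent with law $m_w$. Given also their meioses, two siblings share their alleles on a set $S$ of the $2d$ positions, and all their other alleles are independent. Let $\sigma_A^2$ be the variances in the decomposition of \citet{hoeffding} of $\varphi$ under $\mu_w$. The covariance between the siblings is
\[
\Var[\E\{\varphi(G)\mid X_1\}\mid W=w]=\sum_{A\neq\emptyset}\sigma^2_A\,\P(A\subseteq S)\le\tfrac12\Var_{\mu_w}(\varphi),
\]
with equality for additive $\varphi$. Hence $\E\Var(\varphi\mid X_1)\ge\frac12\E\Var(\varphi\mid W)$. The covariance between the mates is $\Var\E(\varphi\mid W)$. Averaging over $E$ proves the first claim.

For the second we use the argument of \citet{bb}. By \eqref{eq:joint}, the negative log density of $W$ has second derivative $1-\Var_{\mu_w}(z)\ge1-\beta$. By \citet{bl}, this implies $\Var u(W)\le\E u'(W)^2/(1-\beta)$ for smooth $u$. For $u(w)=\int\varphi\,d\mu_w$ we have $u'(w)^2=\Cov_{\mu_w}(\varphi,z)^2\le\beta\Var_{\mu_w}(\varphi)$. Thus $(1-\beta)\Var\E(\varphi\mid W)\le\beta\,\E\Var(\varphi\mid W)$, which gives $r_Y\le\beta$.
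\end{proof}

\paragraph{The pedigree generated backwards.}
Given the index $w$ of a couple, their two transmitted and two untransmitted haplotypes are independent with law $m_w$, and are independent of the inheritance vectors. In particular, a child's genotype and its parents' index have the joint law \eqref{eq:joint}. Also, the index of an individual depends on its ancestry only through its genotype. The equilibrium pedigree can therefore be generated as follows. Draw $G\sim\mu$. Then, independently for each individual $v$ of the current generation:
\begin{enumerate}
\item draw the index of its parents, $W_v=z_v+\varepsilon_v$, where $z_v=z(G_v)$;
\item draw the two untransmitted haplotypes from $\mu_{W_v}$;
\item for each parent, draw an inheritance vector and use it to distribute the transmitted and the untransmitted allele at each locus over that parent's two haplotypes.
\end{enumerate}
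In particular $(X_t)$ is a Markov chain, and $\cX_t$ may be replaced by $X_t$ in \eqref{eq:gap}.

\subsection{The assorting trait}

In this subsection and the next we work under the assumptions of Theorem \ref{thm:main}. Put $\lambda=(1+r)/2$, so that $q=2\lambda^2$.

Choose $w_*$ with $w_*=2\sum_ja_j\tanh(\theta_j+a_jw_*)$. Subtract $w_*$ from $z$ and $W$, and add $a_jw_*$ to $\theta_j$. This preserves \eqref{eq:mu} and \eqref{eq:joint}, and $z$ now has mean zero under $\mu_0$. Let $\Lambda(w)=\log\int e^{wz}d\mu_0$. Then $\Lambda'(w)=\int z\,d\mu_w$, $\Lambda(0)=\Lambda'(0)=0$, and
\begin{equation}\label{eq:Lam}
\Lambda''(w)=2\sum_ja_j^2\sech^2(\theta_j+a_jw)\in[0,\beta_0],\qquad|\Lambda''(w)-\Lambda''(0)|\le\delta|w| .
\end{equation}

Since the loci are unlinked, step 3 gives each individual an independent uniform phase, and the phase of $G$ under $\mu$ is uniform too. So the unphased genotypes form a Markov chain indexed by the pedigree. On mean-zero functions of the unphased genotype in $L^2(\mu)$, define operators $T$ and $M$ by
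\[
\langle\varphi_1,T\varphi_2\rangle=\E\{\varphi_1(G)\varphi_2(G_M)\},\qquad
\langle\varphi_1,M\varphi_2\rangle=\E\{\varphi_1(G_P)\varphi_2(G_M)\}.
\]
Both are self-adjoint contractions. For $T$, note that given the parents' index, mother and child consist of one shared haplotype and one independent haplotype each. Put $\tilde z=z-\E z$.

\begin{lemma}\label{lem:prelim}
The $\theta_j$ and each moment of $z(G)$ are bounded as $d\to\infty$. Moreover $\Lambda''(0)\to r$, $\Var(z)\to r/(1-r)$, $\|M\tilde z-r\tilde z\|\to0$ and $\|T\tilde z-\lambda\tilde z\|\to0$.
\end{lemma}

\begin{proof}
The density of $W$ is proportional to $\exp\{\Lambda(w)-w^2/2\}$, and $0\le\Lambda(w)\le\beta_0w^2/2$. So $W$ and $z(G)=\E(W\mid G)$ have bounded moments. It follows that $2p_j-1=\E\tanh(\theta_j+a_jW)=\tanh\theta_j+O(\delta)$. This bounds $\theta_j$ and gives $\Lambda''(0)\to r$. By \eqref{eq:Lam} and dominated convergence, the moments of $W$ converge to those of $N(0,1/(1-r))$, and $\Lambda'(W)-rW\to0$ in $L^2$. The remaining claims follow from $\Var(z)=\Var(W)-1$, $M\tilde z=\E\{\Lambda'(W)\mid G\}-\E z$ and $T\tilde z=(\tilde z+M\tilde z)/2$.
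\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
By \eqref{eq:gap}, $1-\xi_t/\xp=\Var\E(z\mid X_t)/\Var(z)$. Let $A_t\varphi$ be the average of $\varphi(G_v)$ over generation $t$. Two independent uniformly chosen lines of ancestors first differ in generation $s$ with probability $2^{-s}$, and there they pass through a couple. Hence
\begin{equation}\label{eq:census}
\begin{gathered}
\Cov(z,A_t\varphi)=\langle\tilde z,T^t\varphi\rangle,\\
\Var(A_t\varphi)=2^{-t}\|\varphi\|^2+\sum_{s=1}^t2^{-s}\langle T^{t-s}\varphi,MT^{t-s}\varphi\rangle .
\end{gathered}
\end{equation}

\emph{Fixed $t$.} By \eqref{eq:census} and Lemma \ref{lem:prelim}, the squared correlation of $z(G)$ and $A_tz$ tends to $(q^{-t}+r\sum_{s\le t}q^{-s})^{-1}$. To obtain \eqref{eq:finite}, it suffices to show that $\E(z\mid X_t)-c_tA_tz\to0$ in $L^2$ for a constant $c_t$.

Let $\zeta$ be the vector of all $z_v$ in generations $0,\dots,t$, and let $\zeta_t$ be its part in generation $t$. Let $\Q$ be the law of the pedigree when $G$ and all pairs of untransmitted haplotypes are drawn from $\mu_0$. Let $y_v$ be the sum of the scores of the parents of $v$, minus $z_v$. Up to generation $t$,
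\[
\frac{d\P}{d\Q}=R_d(\zeta)=\frac{e^{z(G)^2/2}}{\E_\varepsilon e^{\Lambda(\varepsilon)}}\prod_v\E_\varepsilon\exp\{(z_v+\varepsilon)y_v-\Lambda(z_v+\varepsilon)\},
\]
where $v$ ranges over generations $0,\dots,t-1$. By \eqref{eq:Lam}, $R_d$ converges locally uniformly to the exponential $R_\infty$ of a quadratic form plus a constant.

Under $\Q$ the loci are independent, so $\zeta$ converges to a centered Gaussian law $\Q_\infty$. Under $\P$ it is tight, so it converges to the centered Gaussian law $\P_\infty=R_\infty\Q_\infty$. By the symmetry of the tree, $\E_{\P_\infty}\{z(G)\mid\zeta_t\}=c_tA_tz$ for some $c_t$. Put $Z=z(G)-c_tA_tz$.

Under $\Q$, the inheritance vectors are independent of $X_t$. Given $X_t$, the vector $\zeta$ is therefore a sum over loci of independent terms of size $O(a_j)$. Its conditional mean is a fixed linear function of $\zeta_t$. Its conditional covariance is a sum of independent terms of size $O(a_j^2)$, whose expectation converges and whose variance vanishes. So Lindeberg's theorem applies conditionally on $X_t$. For any continuous cutoff $0\le\chi(\zeta)\le1$ with compact support,
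\[
\E_\P|\E_\P(Z\chi\mid X_t)|=\E_\Q|\E_\Q(Z\chi R_d\mid X_t)|\to\E_{\P_\infty}|\E_{\P_\infty}(Z\chi\mid\zeta_t)| .
\]
The right side tends to zero as $\chi\uparrow1$. Since $\zeta$ has bounded fourth moments under $\P$, we conclude that $\E(Z\mid X_t)\to0$ in $L^1$ and then in $L^2$.

\emph{Infinite $t$.} Since $\xi_\infty\ge\xi_t$, letting $t\to\infty$ in \eqref{eq:finite} gives
\[
\limsup_d\,(1-\xi_\infty/\xp)\le\max\{0,(q-1)/r\}.
\]
As $1-(q-1)/r=(1-r^2)/(2r)$, it remains to prove the matching lower bound when $q>1$.

Let $\varphi$ be the projection of $\tilde z$ on the eigenspaces of $T$ with eigenvalues within $\|T\tilde z-\lambda\tilde z\|^{1/2}$ of $\lambda$. Then $\|\varphi-\tilde z\|\to0$. Apply \eqref{eq:census} to $T^{-t}\varphi$, and use $\Var\E(z\mid X_t)\ge\Cov(z,\psi)^2/\Var(\psi)$ with $\psi=A_tT^{-t}\varphi$. For large $d$, the terms $2^{-s}\|T^{-s}\varphi\|^2$ are dominated by a fixed convergent geometric series. Letting $t\to\infty$ gives
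\[
\lim_t\Var\E(z\mid X_t)\ge\frac{\|\varphi\|^4}{\sum_{s\ge1}2^{-s}\langle T^{-s}\varphi,MT^{-s}\varphi\rangle}.
\]
By Lemma \ref{lem:prelim} and dominated convergence, the denominator is $\Var(z)\,r/(q-1)+o(1)$. This proves \eqref{eq:limit}.
\end{proof}

\subsection{All traits below the threshold}

Assume now that $q<1$. We prove that discrete gradients contract over a block of generations, and combine this with a reverse Poincar\'e inequality. The scheme follows the gradient estimates for Markov semigroups of \citet{be}.

A \emph{position} is a locus on one haplotype of one individual, and $a_i,\theta_i$ refer to the locus of position $i$. For a function $\psi$ of one generation, $\nabla_i\psi$ is half its change when the allele at $i$ goes from $-1$ to $1$. We put $|\nabla\psi|^2=\sum_i(\nabla_i\psi)^2$ and $\psi_s(x)=\E(\psi\mid X_s=x)$.

Each allele of $G$, and each untransmitted allele, starts a \emph{lineage}, which occupies one position in every older generation. Its path depends only on the inheritance vectors at its locus. Distinct lineages occupy distinct positions. Let $\cN(v)$ be the $2d$ lineages started in the parents of $v$.

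In the next three lemmas we condition on $G=g$ and stop at generation $m$. Constants $C,C_0$ do not depend on $m$, $d$, $g$ or $\psi$. Terms $o(1)$ vanish as $d\to\infty$ with $m$ fixed, uniformly in all other choices.

\begin{lemma}\label{lem:good}
There is $C_0$ such that the following event $\mathcal E$ has probability $1-o(1)$: $\delta|W_v|\le C_0\lambda^s$ for every $s<m$ and every $v$ in generation $s$.
\end{lemma}

\begin{proof}
We always have $\delta|z_v|\le4B$ and $W_v=z_v+O_P(1)$. If $v$ is in generation $s\ge1$, its phase is uniform, so each of its haplotypes contributes $z_v/2+O_P(1)$ to the score. An untransmitted haplotype contributes $\Lambda'(z_v)/2+O_P(1)$. By \eqref{eq:Lam}, a parent $v'$ of $v$ satisfies
\[
\delta|z_{v'}|\le\Phi(\delta|z_v|)+o_P(1),\qquad\Phi(x)=\tfrac x2\,(1+\min\{\beta_0,r+x\}).
\]
The map $\Phi$ is continuous and increasing. Its iterates $x_s$ from $4B$ are summable because $\beta_0<1$. They also satisfy $x_{s+1}\le\lambda x_s(1+x_s)$, so $x_s\le C\lambda^s$.
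\end{proof}

A lineage $k$ ends at a uniformly distributed position in a set $L(k)$ of positions of generation $m$. We have $|L(k)|=2^m$ if $k$ starts in $G$, and $|L(k)|=2^{m-s}$ if $k\in\cN(v)$ with $v$ in generation $s$. The next lemma says that $X_m$ reveals little about where a lineage ends.

\begin{lemma}\label{lem:dilute}
Let $A$ be the event that lineage $k$ ends at a given position of $L(k)$. For fixed $m$ and large $d$, $\|\P(A\mid X_m)\|_2\le C/|L(k)|$.
\end{lemma}

\begin{proof}
Let $j$ be the locus of $k$. Modify the process by omitting locus $j$ from the score whenever an index $W_v$ is drawn. This changes its law by $O(2^m\delta)$ in total variation. Since
\[
\E\,\P(A\mid X_m)^2=\sup_{0\le u\le1}\E\{2u(X_m)1_A-u(X_m)^2\},
\]
this quantity changes by $o(1)$. In the modified process, condition also on all indices and on everything at the other loci, which can only increase the quantity. The inheritance variables $\omega$ at locus $j$ remain uniform. The untransmitted alleles at $j$ are independent, with means $\tanh(\theta_j+a_jW_v)$. As $\P(A)\ge2^{-m}$, it suffices to prove the bound $C\,\P(A)^2$ conditionally, on the event $\mathcal E$.

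Let $\mathbb U$ make the $2^{m+1}$ alleles at locus $j$ in generation $m$ independent with mean $\tanh\theta_j$. Given $\omega$, their actual law has density $cI_\omega R_\omega$ with respect to $\mathbb U$. Here $c\le C$ is a constant, and $I_\omega$ indicates that the two lineages from $G$ end at positions carrying the alleles of $g$. The factor $R_\omega$ is the product, over the other lineages, of the likelihood ratios for an exponential tilt by $a_jW_v$.

The likelihood ratio for tilting a $\pm1$ variable by $x$ has moments of order $4$ and $-4$ at most $e^{10x^2}$. Hence, on $\mathcal E$,
\[
\E_{\mathbb U}R_\omega^{\pm4}\le\exp\Big(10C_0^2\sum_{s\ge0}2^{s+1}\lambda^{2s}\Big)\le C,
\]
because $q<1$. Next, $\alpha=\E_\omega I_\omega$ is the product of two independent binomial proportions. Each has $2^m$ trials and a success probability bounded below. By the exponential lower tail of the binomial, $\E_{\mathbb U}(\alpha^{-8};\alpha>0)\le C$. Cauchy--Schwarz gives $\alpha^2\le\E_\omega(I_\omega R_\omega)\,\E_\omega R_\omega^{-1}$. The conditional second moment is therefore
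\[
c\,\E_{\mathbb U}\Big[\frac{(\E_\omega1_AI_\omega R_\omega)^2}{\E_\omega I_\omega R_\omega};\alpha>0\Big]
\le C\,\|\E_\omega1_AR_\omega\|_4^2\,\|\E_\omega R_\omega^{-1}\|_4\,\|\alpha^{-2}1_{\alpha>0}\|_4\le C\,\P(A)^2,
\]
by the inequalities of H\"older and Minkowski.
\end{proof}

\begin{lemma}\label{lem:contract}
There is $m$ such that, for large $d$, every function $\psi$ of $X_m$ and every $g$ satisfy
\[
|\nabla\psi_0(g)|^2\le\tfrac12\,\E\{|\nabla\psi(X_m)|^2\mid G=g\}.
\]
\end{lemma}

\begin{proof}
By scaling, it suffices to show that $\E|\nabla\psi|^2\le1$ implies $|\nabla\psi_0(g)|\le Cm\,q^{m/2}+o(1)$. For a lineage $k$, we write $\nabla_k\psi_s$ for the derivative at its position in generation $s$.

\emph{Step 1: one generation.} Let $\E_s$ denote expectation given the process up to generation $s$. Let lineage $i$ pass through $v$ in generation $s$. Changing its allele there changes its allele in generation $s+1$ and moves the mean of $W_v$ by $2a_i$. For any function $\Psi$ of the untransmitted alleles,
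\[
\frac{d}{dw}\int\Psi\,d\mu_w=\sum_ka_k\sech^2(\theta_k+a_kw)\int\nabla_k\Psi\,d\mu_w .
\]
Let $\E_s^y$ be $\E_s$ with the mean of $W_v$ replaced by $y$. The mean value theorem gives
\[
|\nabla_i\psi_s|\le\sup_y\E^y_s|\nabla_i\psi_{s+1}|+a_i\sup_y\E_s^y\sum_{k\in\cN(v)}a_k\sech^2(\theta_k+a_kW_v)|\nabla_k\psi_{s+1}|,
\]
where $|y-z_v|\le2\delta$. For such $y$ and any $F\ge0$, we have $\E_s^yF\le\E_sF+\eta(\E_sF^2)^{1/2}$, with $\eta=(e^{4\delta^2}-1)^{1/2}=o(1)$. Recall that the $a_k^2$ sum to $\beta<1$ over $\cN(v)$, and also over the positions of $v$. Cauchy--Schwarz then gives $|\nabla\psi_s|^2\le8\,\E_s|\nabla\psi_{s+1}|^2$ once $\eta\le1$. In particular, $\E|\nabla\psi_s|^2\le8^m$ for $s\le m$.

For $v$ in generation $s$ and $k\in\cN(v)$, put
\[
c_k=a_k(\sech^2\theta_k+C_0\lambda^s),\qquad F_v=\sum_{k\in\cN(v)}c_k|\nabla_k\psi_{s+1}| .
\]
Then $\sum_{k\in\cN(v)}c_k^2\le C$ and $\E F_v^2\le C8^m$. On $\mathcal E$ we have $a_k\sech^2(\theta_k+a_kW_v)\le c_k$. Therefore
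\begin{equation}\label{eq:step}
|\nabla_i\psi_s|\le\E_s\big(|\nabla_i\psi_{s+1}|+a_iF_v\big)+e_{i,s},
\end{equation}
where the errors $e_{i,s}\ge0$ satisfy
\[
\E\Big(\sum_ie_{i,s}^2\Big)^{1/2}\le\{2\eta+\P(\mathcal E^c)^{1/2}\}\,8^{m/2}=o(1).
\]

\emph{Step 2: one lineage.} Put $n_k^2=\sum_{\ell\in L(k)}\E(\nabla_\ell\psi)^2$. Lineages that start in the same generation have disjoint sets $L(k)$, so their $n_k^2$ sum to at most one. Lemma \ref{lem:dilute} and Cauchy--Schwarz give $\E|\nabla_k\psi_m|\le C|L(k)|^{-1/2}n_k$. Let $1_{kw}$ indicate that $k$ passes through individual $w$. If $k$ starts in generation $s_0$, iterating \eqref{eq:step} yields
\begin{equation}\label{eq:lineage}
\E|\nabla_k\psi_{s_0}|\le C|L(k)|^{-1/2}n_k+a_k\sum_w\E(1_{kw}F_w)+\sum_{u=s_0}^{m-1}\E e_{k,u},
\end{equation}
where $w$ ranges over generations $s_0,\dots,m-1$.

\emph{Step 3: untransmitted lineages.} Let $v$ be in generation $s$, and let $w$ be an ancestor of $v$ in generation $u>s$. Only $d$ lineages of $\cN(v)$ can pass through $w$, one for each locus. They do so independently, with probability $2^{-(u-s-1)}$. Put $r_s=r+C_0\lambda^s$. Then $\sum_{k\in\cN(v)}a_kc_k1_{kw}$ has mean at most $r_s2^{-(u-s)}+o(1)$ and variance $O(\delta^2)$. Multiplying \eqref{eq:lineage} by $c_k$ and summing gives
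\[
\E F_v\le C2^{-(m-s)/2}\Big(\sum_{k\in\cN(v)}n_k^2\Big)^{1/2}+r_s\sum_{u=s+1}^{m-1}2^{-(u-s)}\sum_w\E F_w+o(1),
\]
where the last sum is over the $2^{u-s}$ ancestors of $v$ in generation $u$. Let $J_s$ be the Euclidean norm of the vector $(\E F_v)$ over generation $s$. By Cauchy--Schwarz,
\[
J_s\le C2^{-(m-s)/2}+r_s\sum_{u=s+1}^{m-1}2^{-(u-s)/2}J_u+o(1).
\]
So $H_s=\sum_{u=s}^{m-1}2^{(m-u)/2}J_u$ satisfies $H_m=0$ and $H_s\le C+(1+r_s)H_{s+1}+o(1)$. Since $\sum_s\lambda^s<\infty$, it follows that $H_0\le Cm(1+r)^m+o(1)$.

\emph{Step 4: lineages of $G$.} Let $w$ be in generation $u$. For the lineages $k$ of $G$ we have $\E1_{kw}\le2^{1-u}$, and the nonconstant indicators $1_{kw}$ are independent. Bessel's inequality gives
\[
\sum_ka_k^2\Cov(1_{kw},F_w)^2\le\delta^2\Var(F_w)=o(1).
\]
Taking the Euclidean norm over $k$ in \eqref{eq:lineage}, we obtain
\begin{align*}
|\nabla\psi_0(g)|&\le C2^{-m/2}+2\sum_{u=0}^{m-1}2^{-u/2}J_u+o(1)\\
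&=2^{-m/2}(C+2H_0)+o(1)\le Cm\,q^{m/2}+o(1).\qedhere
\end{align*}
\end{proof}

Let $P^n_g$ be the law of $X_n$ given $G=g$.

\begin{lemma}\label{lem:reverse}
There are $c<1$ and $C$ such that the following holds for large $d$ and all $n$. If $g$ and $g'$ differ at one position, then $P^n_{g'}=RP^n_g+\rho$, where $\|R\|_{L^2(P_g^n)}\le C$ and $\rho$ is a positive measure of mass at most $c^n$.
\end{lemma}

\begin{proof}
Let $i$ be that position. Start from $g'$, and let $v_0,v_1,\dots$ be the individuals on the lineage of $i$. In $v_{u+1}$, the lineage is paired with an untransmitted allele at the same locus. Let $\tau$ be the first $u$ for which this allele equals $g_i$. Since $|\theta_i+a_iW_v|\le C+\delta|\varepsilon_v|$, we have $\P_{g'}(\tau\ge u)\le c^u$ for a constant $c<1$. Let $\rho$ be the part of $P^n_{g'}$ coming from $\{\tau\ge n\}$.

For $u<n$, map a history with $\tau=u$ to a history starting from $g$ as follows. Flip the paired untransmitted allele in $v_{u+1}$, and reverse the inheritance variable that places these two alleles. Keep all indices, all other untransmitted alleles and all other inheritance variables. The map is injective. It changes the genotypes of $v_0,\dots,v_u$ only, so it preserves $X_n$.

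The density of the original history, divided by that of its image, is
\[
D_u\le Ce^{2\delta|\varepsilon_{v_u}|}\prod_{l=0}^u\exp(\pm2a_i\varepsilon_{v_l}+2a_i^2),
\]
and the $\varepsilon_{v_l}$ are independent standard normals under $\P_{g'}$. The image of $\P_{g'}$ restricted to $\{\tau=u\}$ thus has a density with respect to $\P_g$. By Cauchy--Schwarz, its squared $L^2$ norm is
\[
\E_{g'}(D_u;\tau=u)\le Ce^{C\delta^2u}c^{u/2}.
\]
For small $\delta$, the square roots have a bounded sum over $u$. Let $R$ be the conditional expectation given $X_n$ of the sum of these densities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Fix $m$ from Lemma \ref{lem:contract}, and fix a large $d$. Let $\psi$ be a function of $X_t$ with $|\psi|\le1$. Given $X_s=x$, the ancestries of the individuals $v$ in generation $s$ are independent.

For each $v$, apply Lemma \ref{lem:contract} to $\psi_{s+m}$ averaged over the ancestors of all other individuals. Jensen's inequality and summation over $v$ give
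\[
\sup_x|\nabla\psi_s(x)|^2\le\tfrac12\sup_x|\nabla\psi_{s+m}(x)|^2\qquad(s+m\le t).
\]

Next let $\psi^v$ be $\psi$ averaged in the same way. By Hoeffding's decomposition, $\sum_v\Var(\psi^v\mid X_s=x)\le1$. Apply Lemma \ref{lem:reverse} to $\psi^v-\psi_s(x)$. For each of the $2d$ positions $i$ of $v$, this gives
\[
|\nabla_i\psi_s(x)|\le C\Var(\psi^v\mid X_s=x)^{1/2}+c^{t-s}.
\]
Taking $s=km\le t$, we conclude that
\[
\sup_g|\nabla\psi_0(g)|^2\le2^{-k}\cdot4d\,\{C^2+2^{km}c^{2(t-km)}\}.
\]
Let $t\to\infty$ and then $k\to\infty$. The bound is uniform in $\psi$, so $\|P_g^t-P^t_{g'}\|_{\mathrm{TV}}\to0$ for all $g,g'$.

It follows that $\P(G=g\mid X_t)\to\mu(g)$ in probability for each $g$. There are finitely many genotypes, so there are $\epsilon_t\to0$ with $\Var\E\{\varphi(G)\mid X_t\}\le\epsilon_t\Var\varphi(G)$ for all $\varphi$. Applying this to $f(\cdot,E)$ in \eqref{eq:gap} gives $\xp-\xi_t\le\epsilon_t\xp$.
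\end{proof}

\subsection{Pedigrees with arbitrary founders}

Let $\omega$ and $\omega'$ be independent inheritance vectors, and put $S=\{j:\omega_j'=1\}$. For a function $\varphi$ of $\omega$ and a fixed $S$, let $\Pi_S\varphi=\E(\varphi\mid\omega_S)$. The operator $K=\E_S\Pi_S$ is self-adjoint and positive semidefinite.

\begin{lemma}\label{lem:K}
On mean-zero functions, $\|K\|\le\pi/4$. For unlinked loci, $\|K\|\le1/2$.
\end{lemma}

\begin{proof}
We use a contraction argument in the manner of \citet{dobrushin}. For $j\notin S$, let $l$ and $l'$ be the nearest loci of $S$ to its left and right on the same chromosome. Let $U$ and $V$ be the correlations of $\omega_j$ with $\omega_l$ and $\omega_{l'}$. They equal $e^{-2x}$ at distance $x$, and we take them to be zero if the locus does not exist. The Markov property gives
\[
\E(\omega_j\mid\omega_S)=\frac{U(1-V^2)\,\omega_l+V(1-U^2)\,\omega_{l'}}{1-U^2V^2}.
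\]
So $\Pi_S\omega_j=\sum_lb^S_{jl}\omega_l$ with $b^S_{jl}\ge0$. The sum $\sum_lb^S_{jl}$ is $1$ for $j\in S$ and $(U+V)/(1+UV)$ otherwise.

This expression increases in $U$ and $V$. It can therefore only increase if we extend $\omega'$ to the whole real line and let $S$ contain all points where $\omega'=1$. The two distances are then independent standard exponentials given $j\notin S$. Hence
\begin{align}
\E\sum_lb^S_{jl}&\le\frac12+\frac12\int_0^1\!\!\int_0^1\frac{x^2+y^2}{1+x^2y^2}\,dx\,dy\notag\\
&=\frac12+\sum_{n\ge0}\frac{(-1)^n}{(2n+1)(2n+3)}=\frac\pi4 .\label{eq:pi}
\end{align}
For unlinked loci, the left side is $1/2$.

Let $\osc_j\varphi$ be the largest change in $\varphi$ caused by flipping $\omega_j$. The law of $\omega$ is a ferromagnetic Ising chain, so its conditional law is stochastically increasing in $\omega_S$ \citep{holley}. Couple monotonically the conditional laws for two values of $\omega_S$ that differ only at $l$. They disagree at $j$ with probability equal to half the difference of the means, which is $b^S_{jl}$. Thus $\osc_l\Pi_S\varphi\le\sum_jb^S_{jl}\osc_j\varphi$, and
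\[
\sum_l\osc_lK\varphi\le\frac\pi4\sum_j\osc_j\varphi .
\]
Apply this to a nonconstant eigenfunction. The unlinked case is the same with $1/2$ in place of $\pi/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pi}]
Condition on $(\cX_t,E)$. Then $Y$ is a function of the two parental meioses and of the older meioses $\omega^v$. Center it, and let $\psi$ be its conditional expectation given the older meioses. If $\E\psi^2\le\kappa\,\E Y^2$ always holds, then $\xi_t-\xi_1\le\kappa\xi_t$. We prove this for $\kappa=\pi/4$, $2/3$ and $1/2$ in the three cases.

\emph{General traits.} Each older meiosis $v$ lies behind exactly one of the four parental haplotypes. Let $S_v$ be the set of loci at which that haplotype is transmitted to the individual. It has the same law as $S$. Given the parental meioses, $Y$ depends on $\omega^v$ only through its restriction to $S_v$. With $\Pi=\bigotimes_v\Pi_{S_v}$, we therefore have
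\[
\E\psi^2=\E(Y\psi)=\E(Y\,\Pi\psi)\le\{\E Y^2\cdot\E(\Pi\psi)^2\}^{1/2}.
\]
Write $\psi=\sum_{A\ne\emptyset}\psi_A$ for Hoeffding's decomposition over the older meioses. The projection $\Pi$ preserves each component space. Choose any $v\in A$. Then $\|\Pi\psi_A\|$ is at most the norm obtained by applying $\Pi_{S_v}$ to coordinate $v$ alone. Since $\psi_A$ has mean zero in that coordinate, $\E(\Pi\psi_A)^2\le\|K\|\,\E\psi_A^2$. Summing over $A$ gives $\E\psi^2\le\|K\|\,\E Y^2$, and Lemma \ref{lem:K} applies.

\emph{No epistasis.} Now $Y=\sum_j\sum_{A\neq\emptyset}c_{j,A}\prod_{v\in A}\omega_j^v$, where $A$ ranges over sets of meioses, including the parental ones. So $\E Y^2=\sum_AQ_{|A|}(c_{\cdot,A})$, where
\[
Q_n(c)=\sum_{j,l}c_jc_l\,e^{-2nx_{jl}}
\]
and $x_{jl}$ is the map distance, taken to be infinite between chromosomes. The Fourier transform of $e^{-2n|x|}$ is $4n/(4n^2+y^2)$. Comparing transforms shows that $Q_n\le\frac{n+1}nQ_{n+1}\le2Q_{n+1}$.

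The sets that contribute to $\E\psi^2$ are those with no parental meiosis. For such a set $A$, choose $v\in A$ and let $v^*$ be the parental meiosis on the same side of the pedigree. For one value of $\omega_j^{v^*}$, the same at all loci, the term of locus $j$ does not depend on $\omega_j^v$. This forces $c_{\cdot,A\cup\{v^*\}}=\pm c_{\cdot,A}$. The map $A\mapsto A\cup\{v^*\}$ is injective, so $\E\psi^2\le2(\E Y^2-\E\psi^2)$.

\emph{Sharpness.} Take $t=2$, fixed founders, and one chromosome with $d$ loci at spacing $\Delta$.

First let every grandparent have one haplotype of $1$'s and one of $-1$'s, and let $Y$ be the sum of all alleles. The maternal allele at locus $j$ is $\frac12(\omega^1_j+\omega^2_j)+\frac12\omega^0_j(\omega^1_j-\omega^2_j)$, where $\omega^0$ is the mother's meiosis and $\omega^1,\omega^2$ are those of her parents. The paternal allele is an independent copy. Hence $\xi_2/\xi_1=1+Q_1(\mathbf 1)/Q_2(\mathbf 1)$. This equals $2$ when $d=1$. As $d\to\infty$ it tends to $1+\coth\Delta/\coth2\Delta$, which tends to $3$ as $\Delta\to0$.

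Next let the eight founder haplotypes carry distinct alleles at every locus. Let $\omega$ be the meiosis of the maternal grandmother, and let $S$ be the set of loci that the individual inherits from her. Then $G$ determines $S$ and $\omega_S$. Put $\varphi=\sum_j\omega_j$ and $Y=\Pi_S\varphi$. We have $\Var(Y)=\langle\varphi,K\varphi\rangle$ and $\E(Y\mid X_1)=K\varphi$, so
\[
1-\frac{\xi_1}{\xi_2}=\frac{\|K\varphi\|^2}{\langle\varphi,K\varphi\rangle}\ge\frac{\langle\varphi,K\varphi\rangle}{\|\varphi\|^2}
=\frac{\sum_{j,l}\E(b^S_{jl})\Cov(\omega_l,\varphi)}{\sum_j\Cov(\omega_j,\varphi)} .
\]
The covariances $\Cov(\omega_l,\varphi)$ are at most $\coth\Delta$ and approach this value away from the ends of the chromosome. The gaps of $S$ have geometric tails. As $d\to\infty$, the right side therefore tends to $\E\sum_lb^S_{jl}$ computed on the infinite grid. As $\Delta\to0$, this tends to $\pi/4$ by bounded convergence and \eqref{eq:pi}.
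\end{proof}

\end{document}
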